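# Minimal neighborhood systems by deleting one point at a time

Claude

*Autonomous unpublished manuscript*

## 1 Price tests and quantity tests

Since the work of Arrow (1951) and Debreu (1951), economists have recognized an optimal plan by finding prices that support it. Convexity guarantees that such prices exist, and the guarantee is lost when activities must be operated at integral levels. Scarf (1981, 1986a, 1986b) proposed a different test for this case, in which a feasible plan is compared with a list of its neighbors. The central result of his essay in honor of Arrow (1986a, Theorem 2.1) says that, for a suitably regular technology, there is one smallest list that makes the comparison conclusive for every factor endowment.

Two things have to be proved: that a smallest list exists, and that it is finite. For the first, the shortest earlier argument known to me is the one in that essay. It attaches a convex body to each lattice point, orders the points by inclusion of their bodies, and takes the minimal elements. To complete it, one checks that the ordering is antisymmetric, that every point lies above a minimal one, and that the minimal points are those whose bodies contain just two lattice points. In Section 2, I replace the ordering and these verifications by a single observation: The points of a feasible set can be deleted one at a time by tightening a constraint.

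Finiteness is part of Scarf's definition of a neighborhood system, but the essay does not prove it, and it does not follow from the assumption stated there. Section 3 gives a counterexample with four rows and two columns. It also shows that, under Scarf's assumption, a technology with $n$ activities has a finite list *if and only if the origin is not a convex combination of $n$ or fewer rows of its matrix*. The theorem is therefore proved under his assumption alone when infinite neighborhoods are admitted, and in every case in which it is true when they are not. Section 4 gives a direct proof of the essay's closing result, which uses neighbors to recognize, under a coprimality condition, those simplices in a certain family whose only lattice points are their vertices.

For integral matrices, finite tests are well understood; see Graver (1975), Scarf (1981), and Cook, Gerards, Schrijver, and Tardos (1986). Madden and McGuire (2015) give a short proof of finiteness for generic sets of integral vectors, based on Dickson's lemma. Madden (2017) shows that integrality matters, by an example that is not a lattice. These results do not cover the present case, since no integral matrix with $n\ge2$ satisfies Scarf's assumption. Bárány and Scarf (1998) state finiteness for real matrices that are generic in their sense; as I recall their hypotheses, all $n\times n$ minors are required to be nonzero. I have not seen the exact criterion of Section 3 elsewhere.

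## 2 The minimal neighborhood system

Let $A$ be a real matrix with $n\geq 1$ columns and with rows $a_0,a_1,\dots,a_m$. We consider the programs

$$
\begin{aligned}
\max\ & a_0h\\
\text{subject to }\ & a_ih\ge b_i,\quad i=1,\dots,m,\\
& h\in\mathbb Z^n,
\end{aligned}
$$

as the right-hand side varies.

A symmetric, translation-invariant choice of neighbors is described by a set $T$ of nonzero lattice points with $T=-T$, the neighbors of $h$ being the points of $h+T$. I shall call any such $T$ a *neighborhood system*, leaving the question of finiteness to the next section. A feasible point is a *local maximum* if no feasible neighbor has a larger objective value. The system is *sufficient* if, in each of these programs, every local maximum is global.

For $b=(b_0,b_1,\dots,b_m)$, write

$$
K(b)=\{h\in\mathbb Z^n : Ah\ge b\}.
$$

Following Scarf, we single out the sets $K(b)$ with exactly two points, and put

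$$
N=\{k\ne0 : K(b)=\{0,k\}\text{ for some } b\}.
$$

If $K(b)=\{0,k\}$, then $K(b-Ak)=\{-k,0\}$. Thus $N=-N$, and $N$ is a neighborhood system.

**Theorem 2.1.** Under Assumption 2.2, a neighborhood system, finite or infinite, is sufficient if and only if it contains $N$. In particular, $N$ is the unique minimal sufficient system, and it depends only on $A$.

The assumption is the one made by Scarf.

**Assumption 2.2.** (i) Every set $K(b)$ is finite. (ii) $a_ih\neq0$ for every row $a_i$ and every nonzero lattice point $h$.

Part (ii) says that no row takes the same value at two different lattice points. This is what permits us to delete points singly.

**Lemma 2.3.** Under Assumption 2.2, if $K(b)$ contains the origin and some other point, then it contains a member of $N$.

To prove the lemma, take $h\neq0$ in $K(b)$. Some row has $a_ih<0$, since otherwise $K(0)$ would contain $h,2h,3h,\dots$. The unique point $p$ that minimizes $a_i$ on $K(b)$ is therefore not the origin. Raising $b_i$ to just above $a_ip$ deletes $p$ and nothing else. We delete points in this way for as long as there are more than two. What remains is the origin and a member of $N$.

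Theorem 2.1 now follows. Suppose that $T\supseteq N$, and consider a feasible point that is not optimal. A translation changes only the right-hand side, so we may take this point to be the origin. With $b_0=0$, the set $K(b)$ consists of the origin and the feasible points that improve on it. By the lemma, one of these improvements belongs to $N$, and the origin is not a local maximum. Hence $T$ is sufficient.

The converse is Scarf's observation. Let $T$ be sufficient, and let $K(b)=\{0,k\}$ with $k\ne0$. Since $N$ and $T$ are both symmetric, we may assume that $a_0k>0$. In the program with right-hand side $b_1,\dots,b_m$, the origin is feasible. Every improvement on it lies in $K(b)$, because $b_0\le0$. Thus $k$ is the only improvement, and it must belong to $T$. This completes the proof of Theorem 2.1.

The ingredients of the deletion step are old. Moving one constraint plane at a time is basic to Scarf (1981), and removing extreme points in succession is the shelling process of abstract convexity (Edelman and Jamison 1985).

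## 3 Finiteness of the neighborhood system

By Theorem 2.1, a finite sufficient system exists precisely when $N$ is finite. This can be decided from the rows of $A$.

**Theorem 3.1.** Under Assumption 2.2, $N$ is finite if and only if the origin is not a convex combination of $n$ or fewer rows of $A$.

Suppose first that the condition on the rows holds. For each $I\subseteq\{0,\dots,m\}$, let

$$
C_I=\{x\in\mathbb R^n : a_ix\ge0\text{ for } i\in I\}.
$$

If $C_I$ contains a point $x\ne0$, then it contains a nonzero lattice point. This is clear when $I$ is empty. Otherwise, a convex combination of the rows in $I$ that equals zero could use only rows orthogonal to $x$. These lie in a space of dimension $n-1$, so by Carathéodory's theorem $n$ of them would suffice, contrary to the condition. The separating hyperplane theorem therefore gives a vector $z$ with $a_iz>0$ for all $i\in I$. It can be taken rational, and then integral.

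Choose a nonzero lattice point $z_I$ in each cone $C_I\ne\{0\}$, and let $M$ exceed all of the finitely many numbers $2|a_iz_I|$, for $i=0,\dots,m$. Now let $K(b)=\{0,k\}$, and put

$$
I=\{i : b_i\ge-M\}.
$$

If $C_I\ne\{0\}$, then each of the three points $h=0,\ z_I,\ 2z_I$ satisfies

$$
a_ih\ge0\ge b_i\quad\text{for } i\in I,\qquad\qquad a_ih\geq-M>b_i\quad\text{for } i\notin I.
$$

This is impossible, since $K(b)$ has only two points. Hence $C_I=\{0\}$, so the polyhedron

$$
\{x : a_ix\ge-M\text{ for } i\in I\}
$$

contains no ray and is bounded. It contains $k$, and there are only finitely many sets $I$. It follows that $N$ is finite.

The other half of the theorem shows that no case has been lost. It uses Dirichlet's approximation theorem: For every $x\in\mathbb R^n$ and $\delta>0$, there are an integer $q\ge1$ and a lattice point $z$ with $|z_j-qx_j|<\delta$ for all $j$.

Suppose that $\sum_{i\in I}\lambda_ia_i=0$, with all $\lambda_i>0$ and $1\le|I|\le n$. These rows have rank less than $n$, so they vanish at some $x$ with $\max_j|x_j|=1$. Given $\varepsilon>0$, Dirichlet's theorem with a sufficiently small $\delta<1$ provides a lattice point $z\ne0$ with $|a_iz|\le\varepsilon$ for $i\in I$. Apply Lemma 2.3 with $b=\min(0,Az)$, the minimum being taken coordinatewise. We obtain $k\in N$ with $a_ik\ge-\varepsilon$ for all $i\in I$. Since $\sum_{i\in I}\lambda_ia_ik=0$ and no term vanishes, one of the numbers $a_ik$ lies in $[-\varepsilon,0)$. A finite set $N$ cannot supply such a number for every $\varepsilon$. This completes the proof of Theorem 3.1.

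The condition certainly holds if every set of at most $n$ rows is linearly independent. When $A$ has $n+1$ rows, this follows from Assumption 2.2. For if $n$ of the rows vanished at some $x\neq 0$, we could choose the sign of $x$ so that $Ax\ge0$. Rounding $x,2x,3x,\dots$ would then give infinitely many lattice points in a single set $K(b)$.

With one more row, the condition can fail. Consider

$$
A=\begin{bmatrix}1&\sqrt2\\-1&-\sqrt2\\1&-\sqrt2\\-1&\sqrt2\end{bmatrix}.
$$

Assumption 2.2 holds, because each $K(b)$ lies in a parallelogram and $\sqrt2$ is irrational. But the origin is the midpoint of the first two rows, so no finite neighborhood system is sufficient.

We can also see this directly, from the classical fact that the units of a quadratic field are relative minima of its lattice of integers. Write $u(h)=h_1+h_2\sqrt2$ and $u'(h)=h_1-h_2\sqrt2$, and let $k$ be any of the infinitely many integral solutions of $k_1^2-2k_2^2=\pm1$. If $h\neq0$ belongs to $K(\min(0,Ak))$, then $u(h)$ lies between $0$ and $u(k)$, and $u'(h)$ lies between $0$ and $u'(k)$. But

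$$
|u(h)u'(h)|=|h_1^2-2h_2^2|\ge1=|u(k)u'(k)|,
$$

and so $h=k$. Every such $k$ therefore belongs to $N$.

## 4 Example: simplices without additional lattice points

Let $n\ge2$, let $v=(v_1,\dots,v_n)$ be a vector of positive integers, and put $D=v_1+\dots+v_n-1$. Let $\Delta$ be the simplex whose vertices are $p_0=v$ and the unit vectors $p_1,\dots,p_n$. Scarf (1986a) associates with $\Delta$ the matrix $A$ given by

$$
a_0x=x_1+\dots+x_n,\qquad a_jx=Dx_j-v_j(x_1+\dots+x_n),\quad j=1,\dots,n.
$$

This matrix is integral, and he defines its neighbors by means of a rule for breaking ties.

**Lexicographic rule 4.1.** Write $h>_ih'$ if $Ah$ is lexicographically greater than $Ah'$ when the coordinates are read cyclically, starting from coordinate $i$. A lattice point $k\ne0$ is a *neighbor of the origin* unless some lattice point other than $0$ and $k$ exceeds, in each order $>_i$, the smaller of $0$ and $k$ in that order.

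The following is his Theorem 4.4.

**Theorem 4.2.** Assume that each $v_j$ is relatively prime to $D$. Then the vertices of $\Delta$ are its only lattice points if and only if some neighbor $k$ of the origin, in the sense of Rule 4.1, has $k_1+\dots+k_n=0$.

Scarf's proof goes through a rounding formula for the neighbors with positive coordinate sum. We can avoid it by noticing that $\Delta$ is itself the smallest set of the form $\{x: Ax\ge b\}$ that contains two of its vertices. Let $c=(1,-v_1,\dots,-v_n)$, and let $f_0,\dots,f_n$ be the unit vectors of $\mathbb R^{n+1}$. Substitution gives

$$
Ap_j=c+Df_j,\qquad j=0,\dots,n.
$$

The barycentric coordinates of $x$ are therefore the entries of $(Ax-c)/D$, and $\Delta=\{x : Ax\ge c\}$.

Suppose that $\Delta$ has no lattice points but its vertices. If $p_1-p_2$ were not a neighbor of the origin, then translating by $p_2$ would give a lattice point $h\ne p_1,p_2$ that exceeds the smaller of $p_1$ and $p_2$ in every order. Then $Ah\ge\min(Ap_1,Ap_2)=c$, so $h$ is one of the other vertices. But in the order $>_1$, all the other vertices are smaller than both $p_1$ and $p_2$. Hence $p_1-p_2$ is a neighbor, and its coordinates sum to zero.

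Suppose instead that $\Delta$ contains a lattice point $z$ that is not a vertex. The entries of $w=Az-c$ are integers in $[0,D)$ with sum $D$, and

$$
w_j\equiv-v_jw_0\pmod D,\qquad j=1,\dots,n.
$$

If one entry were zero, coprimality would make all of them zero. They are therefore all positive. Now let $k\ne0$ be any lattice point whose coordinates sum to zero. Then $Ak=(0,Dk_1,\dots,Dk_n)$, and $k_j\le-1$ for some $j$. In every coordinate,

$$
A(z-p_j)=w-Df_j>-Df_j\ge\min(0,Ak).
$$

The point $z-p_j$ is neither $0$ nor $k$, since its coordinates sum to $w_0>0$. Thus $k$ is not a neighbor of the origin, and Theorem 4.2 is proved.
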